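# ON REMOVING THE SPECTRAL NORM FROM CONTINUOUS PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharp smoothness thresholds are obtained for replacing a norm by a convex continuous programming problem which contains only simpler norms and satisfies Slater's condition. The norm replaced is the spectral norm on symmetric matrices of order $n\ge7$. Each constraint may contain a function convex in $(x,\dot x)$ with $\alpha$-Hölder derivatives, and a norm of $Q(t)x(t)$ with $Q$ $\gamma$-Hölder. The norms allowed are polyhedral norms, spectral norms of order $k<n$ and, if $k\ge2$, all $l_p$ norms. A representation exists if $\gamma\le1/(n-k)$ or $\alpha\gamma<1/(n-1)$. None exists, with any finite number of state variables, if $\gamma>1/(n-k)$ and $\alpha\gamma>1/(n-1)$. Norms can be dispensed with altogether exactly when $\alpha\le1/(n-1)$. Every such representation requires singular Lagrange multipliers for some linear objectives.

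2020 *Mathematics subject classification*: 90 C 48, 90 C 22, 49 N 15.

## 1. Introduction

Duality for differentiable variational problems was developed by Mond and Hanson [12]. Chandra, Craven and Husain extended it first to the square root of a quadratic form [4], and then to arbitrary norms of $Q(t)x(t)$ in the objective and constraints [5]. Static problems with $l_p$ norms had been treated by Mond and Schechter [13]. The results of [5] would be much simplified if, by adding state variables, an arbitrary norm could be traded for these familiar ones, or for none, while keeping convexity and Slater's condition. This paper determines how far that can be done for the spectral norm.

For finitely many variables and constraints, the limits of such reformulations are known. Fawzi [6] showed that the semidefinite cone of order three has no second-order cone lift. Averkov [1] showed that the cone of order $n$ has no lift by finitely many smaller matrix inequalities, and Saunderson [15] extended this to cones with short chains of faces. Their combinatorial arguments depend on the finite number of constraints. A continuous program has a continuum of both variables and constraints, and the outcome is different.

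It is shown in Section 3 that, with the merely continuously differentiable integrands allowed in [5], every norm can be removed. The cost is rough data. For the spectral norm of order $n\ge7$, Section 5 shows that the exponents obtained in Section 3 cannot be increased. There are two thresholds: one for the matrices $Q(t)$, and one for the product of their Hölder exponent with that of the derivatives of the integrands. It is also shown that no representation by the simpler norms, however rough, retains the integrable multipliers needed for the Wolfe dual of [5].

The lower bound starts from a continuous-time form of the slack factorization of Gouveia, Parrilo and Thomas [7], and sorts faces by rank as in [1, 15]. The combinatorial step is replaced by averaging feasible arcs over hyperplanes. By the smoothing property of the Radon transform (see [14]), the averages are twice differentiable in the Sobolev sense, however irregularly the arcs were chosen. No theorem of [5] is used in the proofs.

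## 2. Notations and statement of the problem

Let $I=[0,1]$, and let $X$ be the space of continuous, piecewise $C^1$ arcs $x\colon I\to\mathbf R^N$. The systems considered are

$$(1)\qquad (x(0),x(1))\in\Gamma,\qquad g_j(t,x(t),\dot x(t))+\|Q_j(t)x(t)\|_{B(j)}\le0\quad(t\in I;\ j=1,\dots,m).$$

Here $\Gamma$ is an affine subspace, $g_j$ is continuously differentiable and convex in $(x,\dot x)$, and the matrix $Q_j$ is continuous. At a corner, (1) is imposed for both one-sided derivatives. These are the constraints of [5] with the cone $\mathbf R^m_+$; a general cone could itself conceal any norm.

Let $\pi(x)$ be an affine function of the end values of $x$. The system *represents* a given norm if $\pi$ maps the feasible arcs onto the closed unit ball, and some feasible arc satisfies all the inequalities strictly (Slater's condition). The numbers $N$ and $m$ are unrestricted. Without Slater's condition, the squared distance to the ball would give a trivial representation.

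This definition covers representation by an optimal value. Suppose that a convex integral $\int_I(f+\|Px\|_A)\,dt$, under such constraints and with end values affine in $\xi$, attains the minimum $\|\xi\|$ for each $\xi$, and that Slater's condition holds for $\xi=0$. Adjoin a free state with initial value $\xi$, and a state $x_0$ with $x_0(0)=0$, $x_0(1)=1$ and $f+\|Px\|_A\le\dot x_0$. The resulting system represents the norm.

A sublinear function $\phi$ is *elementary of type $k$* if it is the largest eigenvalue on symmetric matrices of order at most $k$, or if $k\ge2$ and it is an $l_p$ norm, $1<p<\infty$, in any dimension. A norm has *type $k$* if it is the maximum of finitely many such functions composed with linear maps. Thus type 1 means polyhedral.

For $0<\alpha,\gamma\le1$, the system (1) has *class $(k,\alpha,\gamma)$* if its norms have type $k$, all first derivatives of the $g_j$ are locally $\alpha$-Hölder in $(t,x,\dot x)$, and the $Q_j$ are $\gamma$-Hölder.

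The symmetric matrices of order $n$, with the trace inner product, form the Euclidean space $\mathbf S^n$. Their spectral norm is the largest absolute value of an eigenvalue. Euclidean norms are written $|\cdot|$, and $c,C$ denote positive constants.

## 3. Conditions sufficient for a representation

**THEOREM 1 (Constructions).** *Let $1\le k<n$.*

(a) *The spectral norm on $\mathbf S^n$ has a representation of class $(k,1,1/(n-k))$, with affine $g_j$.*

(b) *It has a representation with all $Q_j=0$ and $\alpha=1/(n-1)$. Every norm on $\mathbf R^M$, $M\ge2$, has one with all $Q_j=0$ and $\alpha=1/(M-1)$.*

(c) *The spectral norm on $\mathbf S^n$ has a representation of class $(1,\alpha,\gamma)$ whenever $\alpha\gamma<1/(n-1)$.*

PROOF. Use orthonormal coordinates $\xi_1,\dots,\xi_M$, and choose $L$ with $\|\xi\|\le L\max|\xi_i|$. Suppose that $G(t,\cdot)$ is convex and

$$(2)\qquad G(t,0)=0,\qquad G(t,\xi)-G(t,\xi')\le\|\xi-\xi'\|,\qquad \sup_{t,\pm}G(t,\pm\xi)=\|\xi\|.$$

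Consider arcs $(\xi,\tau)$ with free ends, with $\pi=\xi(0)$, subject to

$$(3)\qquad \tau\ge0,\qquad \pm L\dot\xi_i\le\dot\tau,\qquad G(t,\pm\xi)+\tau\le1.$$

A feasible arc has $\|\xi(t)-\xi(0)\|\le\tau(t)$, so $\|\xi(0)\|\le1$ by (2). Conversely, each point of the ball gives a constant feasible arc with $\tau=0$. The arc $\xi=0$, $\tau=(1+t)/4$ is strictly feasible. It remains to choose $G$.

A $1/s$-Hölder curve can fill the $s$-dimensional cube [11], and hence the $s$-sphere. Such curves are used here as in the Banach–Mazur embedding theorem.

(a) Let $U(t)$ have columns $e_1,\dots,e_{k-1},\theta(t)$, where $\theta$ is $1/(n-k)$-Hölder and fills the unit sphere in the span of $e_k,\dots,e_n$. Every vector lies in the range of some $U(t)$. Hence $G(t,\xi)=\|U(t)^T\xi U(t)\|$ satisfies (2).

(b) There is an $\alpha$-Hölder curve $a$ in the dual unit ball with $\|\xi\|=\max_t|a(t)\cdot\xi|$. For the spectral norm, take $a=\theta\theta^T$ with $\theta$ filling the unit sphere of $\mathbf R^n$. In general, let $a$ fill the dual unit sphere. Extend $a$ to $\mathbf R$ by constants, let $\varphi$ be a mollifier, and put

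$$\Psi(t,\eta)=K|\eta|^{1+\alpha}+\int a(t-|\eta|s)\cdot\eta\;\varphi(s)\,ds.$$

This is a Whitney extension with a convexifying term (compare [2]).

The derivatives of order $i=1,2$ of $\int a(t-\rho s)\varphi(s)\,ds$ with respect to $(t,\rho)$ are $O(\rho^{\alpha-i})$. So for $\eta\ne0$ all second derivatives of $\Psi$ are $O(|\eta|^{\alpha-1})$, and $\Psi_{\eta\eta}\ge|\eta|^{\alpha-1}\mathrm{Id}$ if $K$ is large. Also $\nabla\Psi(t,\eta)=(0,a(t))+O(|\eta|^\alpha)$. Therefore $\nabla\Psi$ is $\alpha$-Hölder, $\Psi(t,\cdot)$ is strictly convex and superlinear, and $\Psi(t,\eta)\ge a(t)\cdot\eta$. The function

$$G(t,\xi)=\min_\eta\{\Psi(t,\eta)+\|\xi-\eta\|\}$$

lies between $a(t)\cdot\xi$ and $\|\xi\|$, and satisfies (2).

Let $\eta(t,\xi)$ be the minimizer. Then $p=\Psi_\eta(t,\eta)$ is a subgradient of the norm at $\xi-\eta$. Increments between two points therefore satisfy $\Delta p\cdot\Delta\eta\le\Delta p\cdot\Delta\xi$. If $\Delta\eta\ne0$, let $A$ be the mean of $|\eta|^{\alpha-1}$ along the segment joining the minimizers. It is finite, and

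$$\Delta p\cdot\Delta\eta\ge A\,(|\Delta\eta|^2-C|\Delta t||\Delta\eta|),\qquad |\Delta p|\le CA\,(|\Delta t|+|\Delta\eta|).$$

Thus $\eta(t,\xi)$ is Lipschitz. Since $G=\min_\zeta\{\Psi(t,\xi-\zeta)+\|\zeta\|\}$ has a unique, continuous minimizer, $\nabla G(t,\xi)=\nabla\Psi(t,\eta(t,\xi))$. This is $\alpha$-Hölder.

(c) Let $Z$ be the symmetric Cantor set whose $l$th generation consists of $2^l$ intervals of length $2^{-l/\alpha}$; it is an interval if $\alpha=1$. Let $h\colon\mathbf R\to[-1,1]$ be its nondecreasing, $\alpha$-Hölder Cantor function, which maps these intervals onto the dyadic subintervals of $[-1,1]$. Put

$$\Psi(e)=\sum_i\int_0^{e_i}h,\qquad \psi(e)=\min_\zeta\{\Psi(e-\zeta)+\|\zeta\|\}.$$

The convex function $\psi$ is 1-Lipschitz for the norm. It inherits from $\Psi$ the bound $\psi(e+\zeta)+\psi(e-\zeta)-2\psi(e)\le C|\zeta|^{1+\alpha}$, so $\nabla\psi$ is $\alpha$-Hölder.

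Let $R$ be the set of $e\in Z^M$ such that $\nabla\Psi(e)=\pm\theta\theta^T$ for some unit vector $\theta$. All these matrices occur, and

$$\psi(e+\xi)-\psi(e)\ge\nabla\Psi(e)\cdot\xi\qquad(e\in R).$$

They form a compact manifold of dimension $n-1$, so $R$ meets $O(2^{l(n-1)})$ cubes of the $l$th generation.

Join the centre of each such cube to that of its parent. Traverse this tree depth first, spending time proportional to $2^{-l/(\alpha\gamma)}$ on each edge of generation $l$. The total time is finite, since $\alpha\gamma<1/(n-1)$. A path in the tree contains at most two edges of each generation, so the traversal is $\gamma$-Hölder. Its continuous extension is a curve $r(t)$, $t\in I$, containing $R$. Hence $G(t,\xi)=\psi(\xi+r(t))-\psi(r(t))$ satisfies (2).

To obtain the form (1), add states $\eta,\chi$ and replace the last inequality of (3) by

$$\psi(\pm\xi+\dot\eta)+\dot\chi+\tau\le1+\psi(r(t)),\qquad \pm L(\dot\eta_i-r_i(t))\le\dot\chi.$$

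These imply the old inequality, and reduce to it when $\dot\eta=r$, $\dot\chi=0$. After moving a constant, each has the form $g_j(x,\dot x)+q_j(t)\le0$, where $q_j\ge0$ is $\gamma$-Hölder. Finally add a state $x_0\ge1$ and replace $q_j(t)$ by $|q_j(t)x_0|$. Strict feasibility holds with $\dot\eta=r$, $\dot\chi=1/4$ and $x_0$ slightly greater than 1. ∎

## 4. Averages over hyperplanes

From now on $n\ge7$ and $d=n-2$. For $v=(p,q)\in\mathbf R^d\times\mathbf R$, put $\ell_v(y)=p\cdot y+q$.

Let $F\colon\mathbf R^d\times\mathbf R\to H^1(I,\mathbf R^N)$ be a Borel function which vanishes outside a cube, and whose values are uniformly bounded, uniformly Lipschitz arcs. Define

$$F_v(y)=F(y,\ell_v(y)),\qquad \bar F_v=\int F_v(y)\,dy.$$

Evaluation at time $t$ is written $[t]$. Thus $F_v[t]$ is a function of $y$, and $\bar F_v[t]$ is a vector. Primes on $F$ and $\bar F$ denote derivatives with respect to $q$.

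**LEMMA 1.** *The map $v\mapsto F_v$, with values in the Hilbert space $H^{-2}(\mathbf R^d;H^1)$, has locally square integrable derivatives up to order two. Almost all of $\mathbf R^{n-1}$ is covered by countably many measurable sets $W$, each having density one at all its points, such that in this space*

$$(4)\qquad F_{v+h}=F_v+\ell_hF'_v+\tfrac12\ell_h^2F''_v+o(|h|^2)\qquad(v,\,v+h\in W,\ h\to0).$$

PROOF. First let $F$ be smooth. The Fourier transform of $F(y,p\cdot y+q)$ in $(y,q)$ is $\hat F(\eta-\omega p,\omega)$. Hence, for $i\le2$,

$$\int_{|p|\le R}\int\|\partial_q^iF_v\|_{H^{-2}}^2\,dq\,dp=c\iint\|\hat F(\eta,\omega)\|^2\int_{|p|\le R}\frac{\omega^{2i}\,dp}{(1+|\eta+\omega p|^2)^2}\,d\eta\,d\omega.$$

Since $d\ge5$, the inner integral is at most $C\min(R^d|\omega|^{2i},|\omega|^{2i-d})$, which is bounded. Also $\partial_hF_v=\ell_hF_v'$, and multiplication by $\ell_h$ is bounded on the elements of $H^{-2}$ supported in a fixed cube. Approximation of $F$ in $L^2$ gives the first assertion and identifies the derivatives in (4).

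The remainder estimate follows the argument of Calderón and Zygmund [3]. Write $f(v)=F_v$, and let $v$ and $v+h$ be Lebesgue points of $f$ and $Df$. Poincaré's inequality, summed over dyadic balls, gives for every constant symmetric bilinear map $A$

$$\|f(v+h)-f(v)-Df(v)h-\tfrac12A(h,h)\|\le C|h|^2\sum_{z=v,\,v+h}\ \sup_{\rho\le2|h|}\rho^{1-n}\int_{B(z,\rho)}\|D^2f-A\|.$$

By the theorems of Lusin and Egorov, almost all points lie in countably many compact sets of Lebesgue points on which $D^2f$ is continuous and the means of $\|D^2f-D^2f(z)\|$ over $B(z,\rho)$ tend to zero uniformly. Take $A=D^2f(v)$, and retain the density points of each set. ∎

Suppose next that a point $t_v$ of a metric space $(E,\rho)$ is assigned to each $v$ in a set $V\subset\mathbf R^{n-1}$. No measurability is assumed. A sequence $u\to v$ in $V\setminus\{v\}$ is called *$\rho$-slow with direction $h$* if $(u-v)/|u-v|\to h$ and $\rho(t_u,t_v)=o(|u-v|)$.

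**LEMMA 2.** *Let $E$ have zero $s$-dimensional Hausdorff measure, where $s$ is an integer and $1\le s\le n-1$. For all $v\in V$ outside a null set, the directions of slow sequences span a space of dimension at least $n-s$.*

PROOF. If the span at $v$ has dimension at most $r=n-1-s$, some coordinate projection $P$ onto $\mathbf R^r$ is injective on it. Then, for some integer $K$,

$$|u-v|\le K\big(|P(u-v)|+\rho(t_u,t_v)\big)\qquad(u\in V,\ |u-v|\le1/K),$$

since otherwise a slow sequence would have its direction in $\ker P$.

The exceptional points therefore form countably many sets, each a Lipschitz image of a subset of $B\times E$, where $B\subset\mathbf R^r$ is a cube. A cover of $E$ by sets of diameters at most $\varepsilon_i$ gives a cover of $B\times E$ using $O(\varepsilon_i^{-r})$ sets of diameter $O(\varepsilon_i)$ for each $i$. So $B\times E$ has zero $(n-1)$-dimensional measure. ∎

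Now let $E\subset I$, and for $t\in E$ let

$$(5)\qquad \Phi_t(x)=b(t)\cdot x-\sum_j\mu_j(t)\,\phi_j(Q_j(t)x).$$

Here the sum is finite, $\mu_j(t)>0$, and the $\phi_j$ are elementary of type $k<n$. A *majorant at $t$* is a linear functional

$$\sigma x=b(t)\cdot x-\sum_j\mu_j(t)\,w_j\cdot Q_j(t)x,\qquad w_j\in\partial\phi_j(0).$$

Thus $\sigma\ge\Phi_t$. With $\Delta$ denoting increments between two points of $E$, define the metrics

$$\rho_0=|\Delta t|^{1/2},\qquad \rho_1=|\Delta t|+\sum_j|\Delta Q_j|,\qquad \rho_2=\rho_0+\rho_1+|\Delta b|+|\Delta\mu|.$$

**THEOREM 2 (Vanishing of second derivatives).** *Suppose that $\Phi_t(F(y,r)[t])\ge0$ for all $y$, $r$ and $t\in E$. Let $(E,\rho_1)$ have zero $(n-k)$-dimensional Hausdorff measure, and let $(E,\rho_2)$ have zero $(n-1)$-dimensional Hausdorff measure. Then for almost every $v$, for every $t\in E$ and every majorant $\sigma$ at $t$,*

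$$\sigma\bar F_v[t]=0\quad\text{implies}\quad\sigma\bar F''_v[t]=0.$$

PROOF. *Step 1: the second derivative is a measure.* Let $v\in W$ and $\sigma\bar F_v[t]=0$. All the functions $\sigma F_u[t]$ are nonnegative, so $\sigma F_v[t]=0$ almost everywhere. Apply (4) with $h/|h|\to(0,\pm1)$. This shows first that $\sigma F'_v[t]=0$, and then that $\kappa=\sigma F''_v[t]$ is a nonnegative distribution. So $\kappa$ is a measure in $H^{-2}$, with total mass $\sigma\bar F''_v[t]$, and

$$(6)\qquad \sigma F_{v+h}[t]=\tfrac12\ell_h^2\kappa+o(|h|^2)\qquad(v+h\in W).$$

*Step 2: choice of the majorants.* Suppose the theorem fails on a set $V$ of positive outer measure, which may be taken inside one $W$. For each $v\in V$ choose $t_v$ and $\sigma$ with $\kappa\ne0$. Put $Y_{j,v}=Q_j(t_v)F_v[t_v]$, and let $\bar Y_{j,v}$ be its integral.

By concavity and homogeneity, $0=\sigma\bar F_v[t_v]\ge\Phi_{t_v}(\bar F_v[t_v])\ge0$. Hence $w_j\in\partial\phi_j(\bar Y_{j,v})$. Replace $w_j$ by a relative interior point $z_{j,v}$ of this subdifferential, chosen as follows. For a largest eigenvalue, $z_{j,v}$ is the projector onto the top eigenspace of $\bar Y_{j,v}$, divided by its trace. For an $l_p$ norm, it is the gradient at $\bar Y_{j,v}$ if $\bar Y_{j,v}\ne0$, and zero otherwise.

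The resulting majorant $\sigma_v$ equals $\varepsilon\sigma+(1-\varepsilon)\tilde\sigma$, where $0<\varepsilon<1$ and $\tilde\sigma$ is another majorant vanishing at $\bar F_v[t_v]$. By Step 1, the measure belonging to $\sigma_v$ is still nonzero. Since $\sigma_vF_v[t_v]=0$,

$$(7)\qquad z_{j,v}\cdot Y_{j,v}(y)=\phi_j(Y_{j,v}(y))\quad\text{for almost all }y.$$

Pass to a subset of $V$, of positive outer measure, on which the multiplicities of the top eigenvalues and the sign patterns of the $l_p$ vectors $\bar Y_{j,v}$ are constant. Norms on a finite-dimensional space are equivalent, so it may also be arranged that, for one constant $K$,

$$(8)\qquad \|a\cdot F_u[t_u]\|_{L^\infty}\le K\|a\cdot F_u[t_u]\|_{L^1}\qquad(a\in\mathbf R^N,\ u\in V).$$

By Lemma 2, fix $v\in V$ at which the slow directions for $\rho_0$, $\rho_1$ and $\rho_2$ span spaces of dimensions at least $n-3$, $k$ and $1$ respectively. (For $\rho_0$, take $s=3$.) Let $\kappa\ne0$ be the measure belonging to $\sigma_v$, and write $\delta=|u-v|$.

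*Step 3: along a $\rho_1$-slow sequence, $z_{j,u}-z_{j,v}=o(\delta)$.* Omit $j$, and let $T$ be the span of the $\rho_1$-slow directions. The case of an $l_p$ norm with $\bar Y_v=0$ is trivial. Otherwise let $\Pi_u$ be the orthogonal projector onto the top eigenspace of $\bar Y_u$, or, for an $l_p$ norm, onto the line through $\bar Y_u$. Near $\bar Y_v$ this is a smooth function of $\bar Y_u$, because the multiplicity is constant. By (4) and the Lipschitz bound on the arcs, along a slow sequence with direction $h$,

$$Y_u=Y_v+\delta\ell_hY'+o(\delta),\qquad \Pi_u=\Pi_v+\delta P_h+o(\delta).$$

Here $Y'=Q(t_v)F'_v[t_v]$, and the symmetric matrix $P_h$ is linear in $h$. Differentiating $\Pi_u^2=\Pi_u$ gives $P_h=P_h\Pi_v+\Pi_vP_h$.

For a largest eigenvalue, (7) says that the range of $\Pi_u$ lies in the top eigenspace of $Y_u(y)$ for almost all $y$. Hence $(\mathrm{Id}-\Pi_u)Y_u\Pi_u=0$. Apply the terms of order $\delta$ to a vector $e$ in the range of $\Pi_v$. With $S(y)=\phi(Y_v(y))\mathrm{Id}-Y_v(y)$, this gives

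$$(9)\qquad S\,P_he=\ell_h\,(\mathrm{Id}-\Pi_v)Y'e.$$

By linearity, (9) holds for all $h\in T$. The vectors $P_he$ lie in $\ker\Pi_v$, whose dimension is less than $k$. So $P_ge=0$ for some nonzero $g\in T$. Multiplying (9) by $\ell_g$, and using (9) for $g$, gives $\ell_gSP_he=0$. Since $S$ is a bounded function, $SP_he=0$ almost everywhere. But $\int S\,dy=\phi(\bar Y_v)\mathrm{Id}-\bar Y_v$ is injective on $\ker\Pi_v$. Therefore $P_he=0$.

For an $l_p$ norm, (7) and strict convexity give $Y_u(y)=c_u(y)\bar Y_u$, where $\int c_u=1$. The terms of order $\delta$ in $(\mathrm{Id}-\Pi_u)Y_u=0$ give

$$c_vP_h\bar Y_v=\ell_h(\mathrm{Id}-\Pi_v)Y'\qquad(h\in T).$$

For $g,h\in T$, the affine function $\ell_gP_h\bar Y_v-\ell_hP_g\bar Y_v$ thus vanishes on a set of positive measure, hence identically. Since $\dim T\ge k\ge2$, $g$ may be chosen independent of $h$, and so $P_h\bar Y_v=0$.

In both cases $P_h\Pi_v=0$, whence $P_h=0$ and $\Pi_u-\Pi_v=o(\delta)$. This proves the assertion for eigenvalues. It does so for $l_p$ norms as well, since the gradient is smooth, and homogeneous of degree zero, on the vectors with a fixed nonzero sign pattern.

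*Step 4: $\kappa$ is singular.* Take a $\rho_2$-slow sequence with direction $h$. Then $t_u-t_v=o(\delta^2)$, and $\sigma_u-\sigma_v=o(\delta)$ by Step 3. The vector $e_u=\bar F_u[t_v]-\bar F_v[t_v]$ is $O(\delta)$. Since $\sigma_u\bar F_u[t_u]=0\le\sigma_u\bar F_v[t_u]$ and the arcs are Lipschitz, $\sigma_ue_u\le o(\delta^2)$. Hence

$$\sigma_v\bar F_u[t_v]=\sigma_ue_u+(\sigma_v-\sigma_u)e_u\le o(\delta^2).$$

By (6), $\int\ell_h^2\,d\kappa=0$. So $\kappa$ is carried by the null set $\{\ell_h=0\}$.

*Step 5: contradiction.* Take any $\rho_0$-slow sequence, with direction $h$. The nonnegative function $\sigma_vF_u[t_v]$ has integral $O(\delta^2)$. It differs uniformly by $o(\delta^2)$ from $\sigma_vF_u[t_u]$, and both are supported in a fixed cube. By (8) it is $O(\delta^2)$ in $L^\infty$. By (6), $\ell_h^2\kappa$ is then a bounded function; being singular, it vanishes.

There are $n-3\ge4$ linearly independent such $h$. So $\kappa$ is carried by an affine subspace of codimension four. Then $|\hat\kappa|$ is constant in the four normal directions, and is bounded below near the origin. Since $\int_{\mathbf R^4}(1+|\eta|^2)^{-2}d\eta=\infty$, this contradicts $\kappa\in H^{-2}$. ∎

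## 5. Duality and conditions necessary for a representation

Let (1) represent the spectral norm on $\mathbf S^n$, $n\ge7$, using norms of type $k<n$. Choose a feasible arc $x_*$ with $\pi(x_*)=\mathrm{Id}$.

Two reductions, which preserve the class, are convenient. First, cut $I$ at the corners of $x_*$ and of the Slater arc, rescale each piece to $I$, and treat the pieces of an arc as separate states joined by end conditions. Both arcs may thus be assumed $C^1$. Second, split each maximum into separate constraints, so that the $j$th norm is replaced by an elementary function $\phi_j$.

Let $A_j(t)$ and $B_j(t)$ be the gradients of $g_j$ in $x$ and $\dot x$ along $x_*$. The linearized constraints are

$$(10)\qquad L_j(t,x,\dot x)+\phi_j(Q_j(t)x)\le0,\qquad L_j=g_j(t,x_*,\dot x_*)+A_j(x-x_*)+B_j(\dot x-\dot x_*).$$

By convexity, feasible arcs satisfy (10), and the Slater arc does so strictly.

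Adjoin to every arc a constant coordinate equal to 1, so that affine functions become linear. Let $\mathcal H$ be the linear span of the $H^1$ arcs with ends in $\Gamma$. It is closed, and its $C^1$ arcs are dense. For $v\in\mathbf R^{n-1}$, put $\tilde v=(v,1)$, and let $\Lambda_v$ be the linear extension to $\mathcal H$ of

$$\Lambda_v(x)=\tilde v^T(\mathrm{Id}-\pi(x))\tilde v.$$

A *slack functional at $t$* is a function

$$\sigma(x,\dot x)=-\sum_j\lambda_j\,[L_j(t,x,\dot x)+w_j\cdot Q_j(t)x],\qquad\lambda_j\ge0,\quad w_j\in\partial\phi_j(0).$$

Splitting the maxima does not change this set of functions. A *certificate for $v$* consists of a measure $d\nu=dt+d\nu_s$, with $\nu_s\ge0$ singular, and a $\nu$-integrable family of slack functionals $\sigma_t$, such that

$$(11)\qquad\Lambda_v(x)=\int_I\sigma_t(x(t),\dot x(t))\,d\nu(t)\qquad(x\in\mathcal H\cap C^1).$$

Fix an open cube in $\mathbf R^d\times\mathbf R$. For $(y,r)$ in it, put $\zeta=(y,1,-r)$. There is a Lipschitz arc $x_{y,r}$, with ends in $\Gamma$ and satisfying (10) almost everywhere, such that

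$$\pi(x_{y,r})=\mathrm{Id}-\zeta\zeta^T/|\zeta|^2.$$

These conditions define a Borel relation, so the arc can be chosen measurably, by the Jankov–von Neumann theorem [9, 18.1]. Put

$$F(y,r)=\omega(y,r)\,x_{y,r},\qquad \omega=(\|x_{y,r}\|_\infty+\|\dot x_{y,r}\|_\infty)^{-1}.$$

Set $F=0$ and $\omega=0$ outside the cube, and also on a null set so as to make them Borel. Then Section 4 applies to $F$.

**LEMMA 3.** *Every $v$ has a certificate. For almost every $v$ whose hyperplane meets the cube, each certificate has the following properties. For $\nu_s$-almost all $t$, the functional $\sigma_t$ is independent of $\dot x$ and vanishes at $x_*(t)$ and at $\bar F_v[t]$. Moreover,*

$$(12)\qquad\int_I\sigma_t(\bar F''_v[t])\,d\nu_s(t)>0.$$

PROOF. If a $C^1$ arc $x$ with ends in $\Gamma$ satisfies (10) strictly, then $x_*+\varepsilon(x-x_*)$ is feasible for (1) when $\varepsilon>0$ is small. Since $\Lambda_v(x_*)=0$, it follows that $\Lambda_v(x)\ge0$. Mixing with the Slater arc extends this to all such arcs satisfying (10).

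Write (10) as $(Q_jx,-L_j)\in\operatorname{epi}\phi_j$. This is a cone constraint in a space of continuous functions, with an interior feasible point. The Lagrange multiplier theorem [10, Section 8.3] and the Riesz theorem give $\nu$ and $\sigma_t$ such that $\Lambda_v-\int\sigma_t\,d\nu$ is nonnegative on the $C^1$ arcs with ends in $\Gamma$, and zero at $x_*$. Being affine, it vanishes identically. This is (11).

Now take any certificate, and let $p_t$ be the coefficient of $\dot x$ in $\sigma_t$. For continuous $\psi$, test (11) with $x(t)=\int_0^t\psi-t\int_0^1\psi$, the adjoined coordinate being zero. This gives

$$\Big|\int_I p_t\cdot\psi\,d\nu\Big|\le C\|\psi\|_{L^1(dt)}.$$

So $p_t\,d\nu$ has a bounded density. Hence $p_t=0$ for $\nu_s$-almost all $t$, and (11) extends to all of $\mathcal H$.

A Lipschitz arc satisfying (10) almost everywhere satisfies it at every $t$, with $\dot x(t)$ replaced by a limit of nearby velocities. So a slack functional independent of $\dot x$ is nonnegative on such an arc at every $t$. The integrand of (11) is therefore nonnegative for $x_*$ and for $\bar F_v$. Also, with $\zeta=(y,1,-\ell_{v+h}(y))$,

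$$\Lambda_v(\bar F_{v+h})=\int\omega(y,\ell_{v+h}(y))\,\frac{\ell_h(y)^2}{|\zeta|^2}\,dy.$$

Thus $\Lambda_v(\bar F_v)=0=\Lambda_v(x_*)$, and both integrands vanish $\nu$-almost everywhere.

Compare the last formula with (4). The linear term vanishes, and letting $h/|h|\to(0,1)$ gives

$$\Lambda_v(\bar F_v'')\ge c\int\omega(y,\ell_v(y))\,dy.$$

Here the last integral is continuous on $W$, being the adjoined coordinate of $\bar F_v$. It is positive for almost every $v$ under consideration.

It remains to show that the Lebesgue part of (11) vanishes at $\bar F''_v$. Choose a bounded Borel version of $(F[t],\dot F[t])$ which satisfies (10) everywhere, setting it equal to zero on a null set. For each fixed $t$ and $j$, apply Theorem 2 to these vectors, regarded as constant arcs, with $E=\{t\}$ and $\Phi_t=-L_j-\phi_j(Q_j\,\cdot)$. For almost every $v$, any slack functional at $t$ which vanishes on the value and velocity of $\bar F_v$ then vanishes on those of $\bar F''_v$. Here weak differentiation in $q$ commutes with taking the value and velocity at almost every $t$.

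The exceptional pairs $(t,v)$ form a projection of a Borel set, which is measurable. By Fubini's theorem, for almost every $v$ the implication holds at almost every $t$, simultaneously for all slack functionals. This proves (12). ∎

For a unit vector $\theta$, the maximum of $\theta^T\pi(x)\theta$ subject to (1) is 1. By convexity, a solution of the Wolfe dual with the same value would supply functions $\lambda_j\ge0$ and $w_j$, with $\|w_j\|^*_{B(j)}\le1$, such that

$$(13)\qquad\theta^T\pi(x)\theta-\int_I\sum_j\lambda_j\,[g_j(t,x,\dot x)+w_j^TQ_jx]\,dt\le1$$

for all $x\in X$ with ends in $\Gamma$.

**THEOREM 3 (Singular multipliers).** *Let $n\ge7$, and let (1) represent the spectral norm on $\mathbf S^n$ using norms of type $k<n$. No Hölder condition is assumed. For almost every unit vector $\theta$, there are no integrable $\lambda_j\ge0$ and measurable $w_j$, with $\|w_j\|^*_{B(j)}\le1$, satisfying (13).*

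PROOF. The left side of (13) is at least 1 at $x_*$. If (13) held, it would equal 1 there and be stationary. Its linearization would then give a certificate with $\nu_s=0$, for $\tilde v$ parallel to $\theta$. Lemma 3, applied to an exhausting sequence of cubes, excludes this for almost all $v$. ∎

State constraints are known to produce singular multipliers [8], so the piecewise smoothness asserted in [5, Theorem 1] needs a further hypothesis. Theorem 3 shows that no choice of representation by the simpler norms avoids them.

The restriction $k<n$ is necessary. With $M=\dim\mathbf S^n$ and $\pi=\xi(0)$, the system

$$\|\xi\|+M\dot\chi\le\dot\tau,\qquad\pm\dot\xi_i\le\dot\chi,\qquad\tau(1)-\tau(0)=1$$

represents the spectral norm. It satisfies (13) with $w=\theta\theta^T$ and the multipliers $1$ and $\frac12(1\mp(1-t)w_i)$.

**THEOREM 4 (Lower bound).** *Let $n\ge7$ and $1\le k<n$. If $\gamma>1/(n-k)$ and $\alpha\gamma>1/(n-1)$, the spectral norm on $\mathbf S^n$ has no representation of class $(k,\alpha,\gamma)$.*

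PROOF. Suppose that it has one. For a nonempty set $J$ of constraints, let $E_J$ consist of the times at which these constraints are active for $x_*$, and the vectors $B_j(t)$, $j\in J$, have, up to a factor, exactly one linear relation, with positive coefficients:

$$\sum_{j\in J}\mu_j(t)B_j(t)=0,\qquad\mu_j(t)>0,\qquad\sum_{j\in J}\mu_j(t)=1.$$

For $t\in E_J$, the functional $b(t)=-\sum\mu_jL_j$ is independent of $\dot x$. The corresponding function (5) is nonnegative at every $F(y,r)[t]$.

Put $D_j=(A_j,B_j)$ and $D=(D_j)_{j\in J}$. By Cramer's rule, $E_J$ is a countable union of sets $E$ on which $\mu_j\ge c$ and $|\Delta\mu|\le C|\Delta D|$. It will be shown that each $E$ satisfies the hypotheses of Theorem 2. For $\rho_1$ this is immediate, since $1/\gamma<n-k$. For $\rho_2$ an argument is needed, because $\dot x_*$ has no prescribed modulus of continuity.

Write $z=(x_*,\dot x_*)$, $a_j(t)=g_j(t,z(t))$ and $e_j(t)=(\partial_tg_j)(t,z(t))$. On $E$ the function $a_j=-\phi_j(Q_jx_*)$ is $\gamma$-Hölder. Hence

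$$(14)\qquad|\Delta b|+|\Delta\mu|\le C(|\Delta D|+|\Delta t|^\gamma).$$

A convex function $g$ with locally $\alpha$-Hölder gradient satisfies, on bounded sets,

$$g(z')-g(z)-\nabla g(z)(z'-z)\ge c|p|^{1+1/\alpha},\qquad p=\nabla g(z')-\nabla g(z).$$

This follows by evaluating the nonnegative difference between $g$ and its tangent at $z$ at the point $z'-\varepsilon|p|^{1/\alpha-1}p$, with $\varepsilon$ small and fixed.

For $s,t\in E$, with increments taken from $s$ to $t$, define

$$R(s,t)=\sum_j\mu_j(s)\,[g_j(s,z(t))-g_j(s,z(s))-D_j(s)\Delta z].$$

Then $R(s,t)\ge0$, and $R(s,t)\ge c|\Delta D|^{1+1/\alpha}-C|\Delta t|^{1+\alpha}$. The terms in $\Delta\dot x_*$ cancel, so

$$R(s,t)=\mu(s)\cdot\Delta a-\mu(s)\cdot e(t)\,\Delta t-\sum_j\mu_j(s)A_j(s)\Delta x_*+O(|\Delta t|^{1+\alpha}).$$

Add the formula with $s$ and $t$ interchanged, and let $f=\mu\cdot e$, which is bounded. This gives

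$$R(s,t)+R(t,s)\le-\Delta f\,\Delta t+C|\Delta D||\Delta t|^\gamma+C|\Delta t|^{1+\alpha}.$$

With $\beta=\gamma(1+\alpha)\le2$, Young's inequality yields

$$(15)\qquad c|\Delta D|^{1+1/\alpha}+\Delta f\,\Delta t\le C|\Delta t|^\beta.$$

Next, $E$ can be covered by $O(1/\varepsilon)$ sets on which $|\Delta t|\le\varepsilon$ and $|\Delta f|\le C\varepsilon^{\beta-1}$. To see this, divide $I$ into $1/\varepsilon$ equal intervals. If $\beta\le1$, these already suffice. If $\beta>1$, (15) gives $f(t)-f(s)\le C(t-s)^{\beta-1}$ for $s<t$. Along any increasing sequence of at most $2/\varepsilon$ points of $E$, the positive increments of $f$ then total $O(\varepsilon^{\beta-2})$, by concavity. Since $f$ is bounded, so do the absolute increments. Hence the oscillations of $f$ on the intervals total $O(\varepsilon^{\beta-2})$. Cutting the range of $f$ on each interval into lengths $\varepsilon^{\beta-1}$ gives the required cover.

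On each covering set, (15) gives $|\Delta D|\le C\varepsilon^{\alpha\gamma}$. By (14), the Hausdorff dimension of $(E,\rho_2)$ is at most $\max(2,1/(\alpha\gamma))<n-1$. So Theorem 2 applies to each of the countably many sets $E$.

Choose $v$ for which all these conclusions and those of Lemma 3 hold, and take a certificate. For $\nu_s$-almost every $t$, the coefficients $\lambda_j\ge0$ of $\sigma_t$ satisfy $\sum\lambda_jB_j(t)=0$, and are supported on constraints active for $x_*$. Such a vector is a sum of nonnegative solutions of minimal support. Each minimal support $J$ has $t\in E_J$.

Thus $\sigma_t$ is a sum of positive multiples of majorants. Each of these is nonnegative at $\bar F_v[t]$, so each vanishes there. By Theorem 2, each vanishes at $\bar F''_v[t]$. This contradicts (12). ∎

## 6. Certain special cases

For the spectral norm of order $n\ge7$, Theorems 1 and 4 give the following exact statements about convex systems satisfying Slater's condition.

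(i) A system without norms, as in the differentiable problem of [12], can represent it if and only if $\alpha\le1/(n-1)$. In particular, twice continuously differentiable integrands never suffice.

(ii) If the $g_j$ have locally Lipschitz derivatives, norms of type $k<n$ suffice if and only if $\gamma\le1/(n-k)$. Nonlinear $g_j$ then give no advantage over affine ones.

(iii) For the same $g_j$, the Euclidean norms of [4], or the $l_p$ norms of [13] including $p=2$, suffice if and only if $\gamma\le1/(n-2)$. For sufficiency, note that the spectral norm of order two is the sum of an absolute value and a Euclidean norm. The two terms can be placed in separate constraints by using the derivative of an additional state.

For $n\ge7$, the only exponents left undecided are those on the curve $\alpha\gamma=1/(n-1)$ with $1/(n-k)<\gamma<1$. The restriction on $n$ enters in Lemma 1 and in Step 5 of Theorem 2. No lower bound is claimed for $n\le6$, or for norms containing $\dot x$, which do not occur in [5].
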